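# On the Price of Low-Noise Consistency in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

The value-regularized linear loss is consistent for pairwise ranking under a low-noise condition, yet it can fail when there is no noise at all. We show that this defect cannot be repaired. Consider any convex surrogate that scores $m$ results and treats them symmetrically. Up to terms of order $m^{-1/3}$, it misorders either all of the comparisons in some noise-free problem or half of the net preference weight in some low-noise problem. The constant one half is sharp: the pairwise hinge loss attains it while making no errors on noise-free problems. In this worst-case sense, every such surrogate is asymptotically dominated by the linear loss or by the hinge loss. We also find the sharp threshold when sorting is replaced by an arbitrary randomized decoding of the scores.

---

A ranking method typically learns one score per result by minimizing a convex surrogate loss, and then sorts. Duchi et al. (2010) showed that the usual pairwise surrogates, including the hinge and logistic losses, are inconsistent even when the net preferences obey a reverse triangle inequality, a condition they call *low noise*. They proposed a value-regularized linear loss and proved it consistent under this condition.

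Despite its name, the low-noise condition does not cover the noise-free case. Suppose we observe $(1\to2)$ with probability $1/4$ and $(2\to3)$ with probability $3/4$. The order $1,2,3$ agrees with every observation, and the hinge and logistic losses find it. The linear loss sorts by wins minus losses, here $(1/4,\,1/2,\,-3/4)$, and puts result 2 first. It is natural to ask whether a better convex loss, perhaps one that does not decompose along edges, can succeed in both regimes. If none can, how well can a loss do in one regime without giving up the other?

We answer both questions for long result lists. A loss that beats random guessing by a fixed amount on all low-noise problems must misorder nearly every comparison of some noise-free problem. The hinge loss sits exactly at this threshold. It therefore differs sharply from the logistic and exponential losses, which can misorder nearly all of a low-noise preference graph.

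Section 1 defines the two regimes and our measure of regret. Section 2 proves the lower bounds, first for pairwise losses and then in general. Section 3 gives matching upper bounds and discusses earlier work, and Section 4 concludes.

## 1. Limiting Regret for Surrogate Losses

Fix a query with results $1,\dots,m$, and let $a_{ij}\ge0$ be the expected penalty for placing $j$ ahead of $i$. The conditional risk of a score vector $\alpha\in\mathbb R^m$ is

$$\ell(a,\alpha)=\sum_{i<j}a_{ij}1_{(\alpha_i\le\alpha_j)}+\sum_{i>j}a_{ij}1_{(\alpha_i<\alpha_j)}.\tag{1}$$

Thus the scores are sorted, and ties go to the larger index. The *difference graph* has an edge $(i\to j)$ whenever the weight $d_{ij}=[a_{ij}-a_{ji}]_+$ is positive. We write $|d|=\sum_{i,j}d_{ij}$, and similarly for other matrices.

**Definition 1.** *The matrix $a$ is* noise-free *if the graph $\{(i\to j):a_{ij}>0\}$ is acyclic. It is* low-noise *(Duchi et al., 2010, Definition 8) if $d_{ik}\ge d_{ij}+d_{jk}$ whenever $d_{ij}>0$ and $d_{jk}>0$.*

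Both classes are closed under limits, scaling and relabeling. In both, the difference graph is acyclic, so the excess risk of an order is the weight of the difference edges that it reverses. We call this weight, divided by $|d|$, the *relative regret*. It is $0$ for an optimal order, $1$ for the reverse of that order, and $1/2$ on average for a random order.

Our lower bounds use only observations consisting of one edge $(i\to j)$ with unit penalty. They therefore apply to any surrogate defined on a larger family of preference graphs. Write $\varphi_{ij}(\alpha)$ for the surrogate loss on such an observation, and set

$$W(a,\alpha)=\sum_{i\ne j}a_{ij}\varphi_{ij}(\alpha),\qquad W^*(a)=\inf_\alpha W(a,\alpha).$$

Here $a$ is the distribution of the observed edge. Scaling $a$ changes neither minimizers nor relative regret, so we do not normalize it.

**Assumption A.** *Each $\varphi_{ij}:\mathbb R^m\to\mathbb R$ is convex and bounded below. For every permutation $\pi$ we have $\varphi_{\pi(i)\pi(j)}(\pi\alpha)=\varphi_{ij}(\alpha)$, where $(\pi\alpha)_{\pi(l)}=\alpha_l$.*

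The second requirement says that the loss does not depend on how the results are numbered. The function $\varphi_{ij}$ may involve all $m$ scores and may be non-smooth, and infima need not be attained.

A *decoder* is any map from score vectors to distributions over orders. Sorting, as in Eq. (1), is one example.

**Definition 2.** *Fix a surrogate and a decoder. For $|d|>0$, the* limiting regret *$E(a)$ is the supremum, over sequences with $W(a,\alpha^{(n)})\to W^*(a)$, of the limit superior of the expected relative regret of the order decoded from $\alpha^{(n)}$. We write $E_{\rm free}$ and $E_{\rm low}$ for the suprema of $E(a)$ over noise-free and low-noise $a$.*

Under sorting, $E(a)=0$ is exactly the edge-consistency condition of Duchi et al. (2010) at $a$. Their Corollary 15 thus says that $E_{\rm low}=0$ for the linear loss

$$\varphi_{ij}(\alpha)=\alpha_j-\alpha_i+\nu\sum_l r(\alpha_l),\tag{2}$$

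where $\nu>0$ and $r$ is strictly convex and 1-coercive.

We obtain lower bounds by finding optimal scores that carry no information about most of the difference graph.

**Lemma 3.** *Let Assumption A hold and partition the results into blocks. Suppose that $a$ has an acyclic difference graph, that a fraction $\gamma$ of $|d|>0$ lies inside blocks, and that $W(a,\cdot)$ has a minimizing sequence of vectors constant on each block. Then some relabeling of $a$ has limiting regret at least $\gamma$ under sorting. For any decoder, some relabeling has limiting regret at least $\gamma/2$.*

**Proof** By symmetry, the same sequence is minimizing for every relabeling of $a$ within blocks. For sorting, relabel so that each difference edge inside a block runs from a smaller index to a larger one. All of these edges are then reversed.

Under a uniformly random relabeling within blocks, any fixed order reverses each inside edge with probability $1/2$. So each term of the sequence has expected relative regret at least $\gamma/2$ for some relabeling. One relabeling occurs infinitely often. □

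## 2. The Difficulty of Serving Both Regimes

We begin with pairwise losses, where a direct construction suffices and illustrates the method: symmetric noise can cancel the effect of a preference on the scores without changing the difference graph.

### 2.1. Pairwise losses

The next result covers the logistic, exponential and squared hinge losses.

**Theorem 4.** *Let $\varphi_{ij}(\alpha)=\phi(\alpha_i-\alpha_j)$, where $\phi$ is convex, differentiable and bounded below, $\phi'(0)<0$, and $\phi'(t)>\phi'(-t)$ for all $t>0$. For $m\ge4$, we have $E_{\rm low}\ge1-4/m$ under sorting and $E_{\rm low}\ge1/2-2/m$ under any decoder.*

**Proof** Let $n=\lfloor m/2\rfloor-1$ and take distinct results $u_1,\dots,u_{n+1},v_0,\dots,v_n$. Choose $t>0$ with $\phi'((n+1)t)\le\phi'(0)/2$, and give $u_l$ and $v_l$ the score $lt$. Assign weight

- $1/|\phi'(0)|$ to $(u_l\to v_l)$ for $1\le l\le n$;
- $1/|\phi'((n+1)t)|$ to $(u_{n+1}\to v_0)$;
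- $1/(\phi'(t)-\phi'(-t))$ to both $(u_{l+1}\to v_l)$ and $(v_l\to u_{l+1})$ for $0\le l\le n$.

The partial derivative of $W$ is $-1+1$ at each $u_l$ and $1-1$ at each $v_l$, so these scores are optimal. The difference graph is a matching, hence low-noise. At least a fraction $n/(n+2)\ge1-4/m$ of its weight joins equal scores, and Lemma 3 applies. □

### 2.2. General convex losses

For a general loss we cannot write down a minimizer. Instead we take the minimizer for a highly symmetric problem, and rearrange the observations without disturbing its optimality. Until the proof of Theorem 10, we assume that the $\varphi_{ij}$ satisfy Assumption A and are also smooth and strongly convex.

Let $\varepsilon=20m^{-1/3}$, and assume that $\varepsilon$ is below a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute. Set $k=\lceil1000/\varepsilon^2\rceil$ and partition the results into four blocks $S,T,U,V$ with

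$$|S|=|T|=k,\qquad |U|,|V|\ge k/\varepsilon.$$

The letters $X,Y,Z$ range over these blocks. An edge from $X$ to $Y$ has *type* $XY$. Let $N_{VV}=1/\varepsilon$, and let $N_{XY}=1$ for the other fifteen types. For $\tau\in[0,1]$, put $\delta_1=(1-\tau)\varepsilon$ and $\delta_2=\tau\varepsilon$, and define

$$P_{SV}=N_{SV}+\delta_1,\qquad P_{UT}=N_{UT}+\delta_2,\qquad P_{XY}=N_{XY}\ \text{ otherwise.}$$

Let $\bar a$ spread weight $P_{XY}$ evenly over the edges of type $XY$, and let $\alpha^\tau$ minimize $W(\bar a,\cdot)$. This minimizer is unique, continuous in $\tau$, and constant on blocks.

By symmetry, for $i\in X$ and $j\in Y$ we can write

$$\nabla\varphi_{ij}(\alpha^\tau)=g^{XY}-\mu_{XY}e_i+\lambda_{YX}e_j,\tag{3}$$

where $e_i$ is a standard basis vector and $g^{XY}$ is constant on blocks. A result in $X$ is thus pushed up by $\mu_{XY}$ when it beats a result in $Y$, and down by $\lambda_{XY}$ when it loses to one. For any matrix $a$, define the *push* on $i\in X$ by

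$$F_i(a)=\sum_Y\sum_{j\in Y}(\mu_{XY}a_{ij}-\lambda_{XY}a_{ji}).$$

If $a$ has total weight $P_{XY}$ on each type $XY$, then the total push on block $X$ is

$$H_X=\sum_Y(\mu_{XY}P_{XY}-\lambda_{XY}P_{YX}).$$

We call $a$ *balanced* (at $\tau$) if it has these type totals and $F_i(a)=H_X/|X|$ for all $X$ and all $i\in X$.

**Lemma 5.** *For $l\in Z$ we have $\sum_{X,Y}P_{XY}g^{XY}_l=H_Z/|Z|$. If $a$ is balanced, then $\alpha^\tau$ minimizes $W(a,\cdot)$.*

**Proof** For any $a$ with type totals $P$, Eq. (3) gives

$$\partial_lW(a,\alpha^\tau)=\sum_{X,Y}P_{XY}g^{XY}_l-F_l(a).$$

The matrix $\bar a$ is balanced and its gradient vanishes. Both claims follow. □

It remains to find a balanced matrix, noise-free or low-noise, with much of its difference weight inside blocks. We build the low-noise matrices as the sum of a *signal*, which will be the difference graph, and a symmetric *noise* matrix.

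The noise can be distributed freely in the following sense. Fix symmetric type totals $N'$ and split each block into groups of size at least two. For each type $XY$, choose a probability vector $q^{XY}$ on $X$ that is constant on groups. We call its entries *shares*. For $X\ne Y$, give the edge from $i\in X$ to $j\in Y$ weight $N'_{XY}q_i^{XY}q_j^{YX}$. Within each group of $X$, spread that group's share of $N'_{XX}$ evenly over the ordered pairs of distinct results. The resulting matrix is symmetric, and its push on $i\in X$ is

$$\sum_Y N'_{XY}\,\kappa_{XY}\,q_i^{XY},\qquad\text{where }\ \kappa_{XY}=\mu_{XY}-\lambda_{XY}.\tag{4}$$

In particular, the shares chosen in one block do not affect the pushes in another.

Let $M$ be the largest of the numbers $|\mu_{XY}|$ and $|\lambda_{XY}|$. The next two lemmas show that a loss either fails under low noise or behaves at $\alpha^\tau$ like the linear loss, for which all of these coefficients are equal. Their proofs are in Appendix A.

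**Lemma 6.** *If $N_{XY}|\kappa_{XY}|\ge12\varepsilon M$ for some type, then some balanced low-noise matrix has difference weight $\varepsilon$ between blocks and $\varepsilon$ inside blocks.*

**Lemma 7.** *If $N_{XY}|\kappa_{XY}|<12\varepsilon M$ for every type, then $\lambda_{VV}\neq0$, and every $\mu_{XY}$ and $\lambda_{XY}$ equals $(1+O(\varepsilon))\lambda_{VV}$.*

In the situation of Lemma 7, we divide all of $\mu,\lambda,\kappa,F,H$ by $\lambda_{VV}$. This does not change which matrices are balanced, and it gives

$$\mu_{XY},\lambda_{XY}=1+O(\varepsilon),\qquad N_{XY}\kappa_{XY}=O(\varepsilon),\qquad H_X=O(\varepsilon).\tag{5}$$

The excess weight $\delta_1$ pushes $V$ down, and $\delta_2$ pushes $U$ up. If the noise cancels these pushes, we can concentrate it on a few results and use it to hide preferences.

**Lemma 8.** *Assume Eq. (5). Suppose that $\delta_1=0$ or $H_V>-\varepsilon^2$, and also that $\delta_2=0$ or $H_U<\varepsilon^2$. Then some balanced low-noise matrix has difference weight $\varepsilon$ between blocks and at least $\varepsilon-O(\varepsilon^2)$ inside blocks.*

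**Proof** We first choose the signal and the shares on $S\cup V$. The shares in $S$ are uniform. Let $c$ be a large absolute constant. If $\delta_1\le2c\varepsilon^2$, spread signal $\delta_1$ evenly from $S$ to $V$ and use uniform shares in $V$. The pushes are then constant on both blocks.

Otherwise $H_V>-\varepsilon^2$. Let $n=|V|$ and $y=\delta_1-c\varepsilon^2>c\varepsilon^2$. Split $V$ into a pair $V_1$ and the remainder $V_0$. Give each edge from $S$ to $V_0$ weight $x/(k(n-2))$, and each edge from $V_0$ to $V_1$ weight $y/(2(n-2))$. Give each edge from $S$ to $V_1$ the sum of these two weights, so that the signal is low-noise. The total weight from $S$ to $V_1$ is

$$z=\frac{2x+ky}{n-2}.$$

Since $k/n\le\varepsilon$, we can choose $x\in(0,\delta_1)$ with $x+z=\delta_1$, and then $z=O(\varepsilon^2)$.

To preserve the type totals, set $N'_{VV}=N_{VV}-y$ and $N'_{VY}=N_{VY}$ for $Y\ne V$. The total push of the noise on $V$ is

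$$K=H_V+\lambda_{VS}\delta_1-\kappa_{VV}y\ \ge\ \delta_1-O(\varepsilon^2).$$

Give $V_1$ a total share $\theta\in[0,1]$ of every noise type at $V$. By Eq. (4), the total push on $V_1$ is

$$\theta K-\lambda_{VV}y-\lambda_{VS}z.$$

At $\theta=0$ this is at most $-c\varepsilon^2/2$. At $\theta=1$ it is at least $(c-O(1))\varepsilon^2$, with an implied constant independent of $c$. The required value is $2H_V/n=O(\varepsilon^4)$, so for large $c$ some $\theta$ attains it. The remaining push on $V$ falls evenly on $V_0$, and all results in $S$ are treated alike. The pushes are therefore constant on both blocks.

On $U\cup T$ use the mirror image, with a pair $U_1\subset U$ and signal edges $U_1\to U_0\to T$ and $U_1\to T$. Here the total push of the noise is at most $-\delta_2+O(\varepsilon^2)$, and every sign above is reversed. The two signals involve disjoint sets of results, so their union is low-noise. Its weight inside blocks is at least $\delta_1+\delta_2-4c\varepsilon^2$. □

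If instead both pushes survive, then results in $U$ can serve as sources and results in $V$ as sinks. This lets us unroll all of the noise into an acyclic graph.

**Lemma 9.** *Assume Eq. (5). If $H_U\ge\varepsilon^2$ and $H_V\le-\varepsilon^2$, then there is a balanced noise-free matrix.*

**Proof** We list the results in order. Each $i\in X$ receives a nonnegative *out-budget* for every type $XY$ and a nonnegative *in-budget* for every type $YX$. These will be its outgoing and incoming weights, so they determine its push. We arrange that:

1. the out-budgets and the in-budgets of type $XY$ each sum to $P_{XY}$;
2. each $i\in X$ has push $H_X/|X|$;
3. for each type and position, the in-budget up to and including that position is at most the out-budget strictly before it.

By the third property, each in-budget can be matched greedily to unused earlier out-budget of the same type. This produces a balanced matrix all of whose edges point forward in the list, as required.

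*The beginning.* Start with $\lfloor|U|/2\rfloor$ results from $U$. They have no in-budgets, and they share evenly an out-budget $u$ of each of the four types $UY$. Choose $u$ so that each has push $H_U/|U|$. By Eq. (5), $\varepsilon^2/15\le u=O(\varepsilon)$.

Next list one result from each block $X\ne U$. Its only in-budget is $u/2$, of type $UX$. It has out-budget $u_X$ of each type $XY$, where

$$u_X\sum_Y\mu_{XY}=\lambda_{XU}\,u/2+H_X/|X|.$$

Since $H_X/|X|=O(\varepsilon^3)$, we have $u/10\le u_X=O(\varepsilon)$. The third property holds so far. Call the cumulative out-budget minus the cumulative in-budget of a type its *stock*. Every type now has stock at least $\varepsilon^2/150$.

*The end.* Mirror this construction. The list ends with $\lfloor|V|/2\rfloor$ results from $V$ that have no out-budgets and share an in-budget $u'$ of each type $YV$. Just before them comes one result from each $X\ne V$, with out-budget $u'/2$ of type $XV$ and in-budget $u'_X$ of each type $YX$. The required pushes give $\varepsilon^2/15\le u'=O(\varepsilon)$ and $u'/10\le u'_X=O(\varepsilon)$.

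Each positive in-budget in this final part comes after all out-budget of its type. Given the first property, the third therefore holds here, and every type has stock at least $\varepsilon^2/150$ just before this part.

*The middle.* Block $X$ has $n_X\ge|X|/3$ results left. Divide what remains of each of its budgets evenly among them. The remainders are positive, because $P_{XY}\ge1$ and only $O(\varepsilon)$ has been used. This gives the first property. It also gives the second, since the total push on $X$ is $H_X$ and each of its other results has push $H_X/|X|$.

Assign the $l$th remaining result of $X$ the time $l/n_X$, and list all remaining results by time, breaking ties arbitrarily. Fix a type $XY$, and let $s_0$ and $s_1$ be its stocks before and after the middle part. Consider a position with time $t$. At least a fraction $t-1/n_X$ of the middle out-budget lies strictly before it, and at most a fraction $t$ of the middle in-budget lies at or before it. The slack in the third property is therefore at least

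$$(1-t)s_0+ts_1-\frac{P_{XY}}{n_X}\ \ge\ \frac{\varepsilon^2}{150}-\frac6k\ >\ 0,$$

where we used $P_{XY}/|X|\le2/k$. □

Varying $\tau$ shows that one of these constructions is always available. This gives our main result.

**Theorem 10.** *There is an absolute constant $C$ such that every surrogate satisfying Assumption A has the following properties for all $m\ge2$.*

*(i) Under sorting,*

$$E_{\rm free}\ge1-Cm^{-1/3}\qquad\text{or}\qquad E_{\rm low}\ge\tfrac12-Cm^{-1/3}.$$

*(ii) Under any decoder,*

$$E_{\rm free}\ge\tfrac12-Cm^{-1/3}\qquad\text{or}\qquad E_{\rm low}\ge\tfrac14-Cm^{-1/3}.$$

**Proof** By enlarging $C$, we may assume that $\varepsilon$ is small. By Lemma 3, it suffices to find a matrix with $|d|\ge\varepsilon$ and a block-constant minimizing sequence, such that either

- (a) the matrix is noise-free and a fraction $1-O(\varepsilon)$ of $|d|$ lies inside blocks, or
- (b) the matrix is low-noise and a fraction at least $1/2-O(\varepsilon)$ of $|d|$ lies inside blocks.

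First let the loss be smooth and strongly convex. By Lemma 5, any balanced matrix has a block-constant minimizer. If Lemma 6 applies at some $\tau$, we obtain (b). Otherwise Eq. (5) holds at every $\tau$, and the normalized $H_U$ and $H_V$ are continuous in $\tau$. If Lemma 8 applies at some $\tau$, we again obtain (b).

In the remaining case, the closed sets

$$I_V=\{\tau:H_V\le-\varepsilon^2\},\qquad I_U=\{\tau:H_U\ge\varepsilon^2\}$$

cover $[0,1]$. Moreover $0\in I_V$, because $\delta_2=0$ at $\tau=0$, and likewise $1\in I_U$. Since the interval is connected, the two sets meet. At a common point, Lemma 9 gives a balanced noise-free matrix. It has $d=a$, with weight $12+\varepsilon$ between blocks and more than $1/\varepsilon$ inside them, so (a) holds.

Now let the loss be arbitrary, and add a constant so that $\varphi_{ij}\ge0$. Let $\zeta$ be a mean-zero random vector with a smooth, compactly supported, permutation-invariant density. Define

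$$\varphi^{(n)}_{ij}(\alpha)=\mathbb E\,\varphi_{ij}(\alpha+\zeta/n)+\|\alpha\|^2/n,$$

with conditional risk $W^{(n)}$. These losses are smooth and strongly convex and satisfy Assumption A. They converge pointwise to $\varphi_{ij}$, and they dominate it by Jensen's inequality.

The first part of the proof supplies matrices $a^{(n)}$ and block-constant minimizers $\alpha^{(n)}$. The matrices have a common total weight. Along a subsequence, they therefore satisfy the same alternative and converge to some $a$. Since $|d^{(n)}|\ge\varepsilon$ and both classes are closed, $a$ satisfies that alternative too.

For any $\eta\in(0,1)$, eventually $a^{(n)}\ge(1-\eta)a$ entrywise. Hence for every $\beta\in\mathbb R^m$,

$$(1-\eta)W(a,\alpha^{(n)})\le W^{(n)}(a^{(n)},\alpha^{(n)})\le W^{(n)}(a^{(n)},\beta)\to W(a,\beta).$$

Thus $\alpha^{(n)}$ is a minimizing sequence for $a$. □

## 3. Attaining the Bounds

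We now show that the thresholds $1/2$ and $1/4$ for $E_{\rm low}$ cannot be raised. Both are attained by the hinge loss (Herbrich et al., 2000), whose conditional risk is

$$W(a,\alpha)=\sum_{i\ne j}a_{ij}\,[1-\alpha_i+\alpha_j]_+.\tag{6}$$

This formula, and hence our guarantee, holds for arbitrary weighted preference graphs. Symmetric noise adds only a constant to Eq. (6) as long as all scores lie in $[0,1]$. We therefore ask how much of a low-noise graph can be captured with two score values.

**Lemma 11.** *If $a$ is low-noise, there is a set $R$ of results such that no difference edge enters $R$ and the difference edges leaving $R$ have weight at least $|d|/2$.*

**Proof** We prove a stronger statement, in which result $i$ has a mass $x_i\ge0$ and edge $(i\to j)$ has weight $x_ix_jd_{ij}$. Results of mass zero are deleted, which preserves low noise. For $f\in[0,1]^m$, define

$$t(x)=\sum_{i,j}x_ix_jd_{ij},\qquad \operatorname{cut}(f)=\sum_{i,j}x_ix_jd_{ij}f_i(1-f_j),\qquad c(x)=\max_f\operatorname{cut}(f).$$

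The cut is multilinear in $f$, so its maximum is attained at the indicator of a set $R$.

No edge enters such a maximizing set. Indeed, if $d_{il}>0$, then low noise gives $d_{ij}\ge d_{lj}$ and $d_{jl}\ge d_{ji}$ for all $j$. If $i\notin R$ and $l\in R$, raise $x_if_i$ and lower $x_lf_l$ by the same small amount. The terms involving any third result do not decrease in total, and the term for $(i\to l)$ strictly increases, a contradiction.

Let $b_i=\sum_jx_j(d_{ij}-d_{ji})$. For any set, the sum of $x_ib_i$ over its members is the weight leaving it minus the weight entering it. This is at most $c(x)$, with equality at $R$. Therefore

$$c(x)=\sum_ix_i[b_i]_+.\tag{7}$$

We show that $2c(x)\ge t(x)$ by induction on the number of results. The case of one result is trivial.

*Case 1: some $b_v=0$.* The weights entering and leaving $v$ have a common value $\omega$. Delete $v$ and take a maximizing set $R$ for the rest. If all predecessors of $v$ lie in $R$, place $v$ outside $R$. Otherwise some predecessor lies outside $R$. By transitivity, all successors of $v$ then lie outside $R$, and we place $v$ in $R$. Either way, the cut gains $\omega$ and the total gains $2\omega$.

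*Case 2: no $b_i$ vanishes, and two results $u,v$ are not adjacent.* Move along the line $x+s(e_u-e_v)$. Consider the largest open interval around $s=0$ on which no mass and no $b_i$ vanishes. It is bounded, and the signs of the $b_i$ are constant on it. Since $d_{uv}=d_{vu}=0$, Eq. (7) shows that $2c-t$ is affine in $s$ there. At each endpoint, $2c-t\ge0$ by induction or by Case 1. The same therefore holds at $s=0$.

*Case 3: all pairs are adjacent.* The graph is a total order, which we number from the top. Scale so that $\sum_ix_i=1$. Choose a median $v$ and a vector $f$ with $f_i=1$ for $i<v$, $f_i=0$ for $i>v$, and $\sum_ix_if_i=1/2$. Put $z_i=d_{iv}+d_{vi}$. For $i\le v\le j$ we have $d_{ij}\ge z_i+z_j$, so

$$\operatorname{cut}(f)\ge\tfrac12\sum_ix_iz_i.$$

Also $d_{ij}\le z_i$ for $i<j\le v$, and $d_{ij}\le z_j$ for $v\le i<j$. Hence

$$t(x)-\operatorname{cut}(f)=\sum_{i<j}x_ix_jd_{ij}\big(f_if_j+(1-f_i)(1-f_j)\big)\le\tfrac12\sum_ix_iz_i.$$

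Thus $2\operatorname{cut}(f)\ge t(x)$. This completes the induction, and unit masses give the lemma. □

Define the *rounding decoder* as follows. Draw one $\xi$ uniformly from $[0,1)$, sort the integers $\lfloor\alpha_i+\xi\rfloor$, and break ties uniformly at random.

**Theorem 12.** *For every $m$, the hinge loss has $E_{\rm free}=0$ and $E_{\rm low}\le1/2$ under sorting. Under rounding, it has $E_{\rm free}=0$ and $E_{\rm low}\le1/4$.*

**Proof** Let $D(\alpha)=\sum_{i,j}d_{ij}[1-\alpha_i+\alpha_j]_+$. Sorting reverses difference weight at most $D(\alpha)$.

For rounding, let $J=\lfloor\alpha_i+\xi\rfloor-\lfloor\alpha_j+\xi\rfloor$. Given $J$, the edge $(i\to j)$ is reversed with probability at most $[1-J]_+/2$. The variable $J$ has mean $\alpha_i-\alpha_j$ and is supported on two consecutive integers, between which the hinge is affine. Rounding therefore reverses expected weight at most $D(\alpha)/2$.

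If $a$ is noise-free, then $D=W(a,\cdot)$ and $W^*(a)=0$, so both limiting regrets vanish.

If $a$ is low-noise, write $a=d+s$ with $s$ symmetric. We have $[1-t]_++[1+t]_+\ge2$, with equality for $|t|\le1$. Thus $W(a,\alpha)\ge|s|+D(\alpha)$ for all $\alpha$. Evaluating $W$ at the indicator of the set in Lemma 11 gives $W^*(a)\le|s|+|d|/2$. Consequently

$$D(\alpha)\le\frac{|d|}2+W(a,\alpha)-W^*(a),$$

and both bounds follow. □

Theorems 10 and 12, together with the low-noise consistency of the loss in Eq. (2), determine the asymptotic tradeoff under sorting.

**Corollary 13.** *Under sorting, the pair $(E_{\rm free},E_{\rm low})$ tends to $(1,0)$ for the linear loss and to $(0,1/2)$ for the hinge loss as $m\to\infty$. For every surrogate satisfying Assumption A, one of these two losses is at least as good in both coordinates, up to $Cm^{-1/3}$.*

For comparison, the logistic, exponential and squared hinge losses have $E_{\rm free}=0$, since their noise-free infimum is zero and they bound a positive multiple of the pairwise error. By Theorem 4, their limit is $(0,1)$.

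Theorem 10 depends on having one score per result. The following lemma, proved in Appendix A, shows that twice as many outputs remove the tradeoff.

**Lemma 14.** *For every $\eta>0$ there are a convex surrogate for unit comparisons on a space of dimension $2m$ and a decoder with $E_{\rm free}=0$ and $E_{\rm low}\le2\eta$.*

### 3.1. Relationship to prior work

Duchi et al. (2010; 2013) prove that convex pairwise and margin-based losses are inconsistent under low noise. Theorems 4 and 12 measure this inconsistency for the standard pairwise losses and separate the hinge from the others. The first of those papers closes by suggesting non-decomposable losses, which Theorem 10 covers. The second aggregates many observations before applying a loss, an approach outside our setting.

The closest general impossibility result is that of Calauzènes et al. (2012), who show that no convex function of the scores is calibrated for pairwise disagreement. Calauzènes & Usunier (2020) characterize the ranking losses for which calibration is possible. Ramaswamy & Agarwal (2016) show that calibration over all distributions requires order $m^2$ outputs, whatever the decoder, and Ramaswamy et al. (2013) construct surrogates of that size. These results concern exact calibration. Theorem 10 uses only two classes of distributions, each of which admits a consistent convex loss, and gives a sharp threshold for the regret. Long & Servedio (2013) find a tension between consistency and noise-free learning in classification, but theirs arises from a restricted function class.

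We borrow several ideas. Lemma 5 rests on the linearity of optimality conditions in the distribution, as do the lower bounds of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021). Lemma 11 is a weighted analog of the theorem of Linial & Shoshani (2025) that every finite poset has a directed cut containing half of its relations. Unit weights violate the low-noise condition on any chain of three results, so the two statements have different hypotheses. Cutting by the sign of the net flow and deleting a balanced result are adapted from the unweighted setting. Shifting mass between non-adjacent vertices goes back to Motzkin & Straus (1965), and rounding with a common random threshold is standard.

## 4. Discussion

The failure of the linear loss on noise-free data is forced by its success under low noise. For long lists, any symmetric convex loss that improves on the hinge loss's low-noise guarantee by a fixed amount inherits the same failure. Choosing between these two losses therefore amounts to choosing an assumption about how preferences are generated.

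Our results are worst-case and are stated for relative regret. In the noise-free examples, this is the probability of misordering an observed comparison. In the low-noise examples, the net preferences are a small part of the total weight, so the absolute regret is small. We have not optimized the constant or the exponent in Theorem 10, and we do not know the least $m$ at which consistency in both regimes becomes impossible. It also remains open whether the symmetry in Assumption A can be dropped.

## A. Auxiliary Proofs

**Proof of Lemma 6** Let $XY$ be the type in the hypothesis. Split $X$ into groups $X_0,X_1,X_2$ containing fractions $f_0,f_1,f_2\in[1/4,1/2]$ of its results.

Spread signal $\delta_1$ evenly from $S$ to $V$ and signal $\delta_2$ evenly from $U$ to $T$, using only $X_0$ in place of the block $X$. Spread a further signal $\varepsilon$ evenly from $X_1$ to $X_2$. The signal has no path of length two, so it is low-noise. Use the noise totals $N'=N$, except that $N'_{XX}=N_{XX}-\varepsilon$. The type totals are then $P$.

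Let $s_l$ be the total push of the signal on $X_l$, so that $|s_l|\le\varepsilon M$. If $M=0$, all pushes vanish and uniform shares suffice. Otherwise take all shares uniform except $q^{XY}$, which gives $X_l$ the total share $f_l+\theta_l$, where

$$\theta_l=\frac{f_l(s_0+s_1+s_2)-s_l}{N'_{XY}\kappa_{XY}}.$$

The numerator has absolute value at most $3\varepsilon M/2$. The denominator has absolute value at least $6\varepsilon M$, because $N'_{XY}\ge N_{XY}/2$. Hence $|\theta_l|\le1/4$. The $\theta_l$ sum to zero, so these are valid shares.

By Eq. (4), group $X_l$ receives exactly the fraction $f_l$ of the total push on $X$, evenly among its members. The pushes are constant on the other blocks as well, so the matrix is balanced. □

**Proof of Lemma 7** Write $\alpha=\alpha^\tau$, and write $\alpha_Z$ and $g^{XY}_Z$ for the values on block $Z$. The hypothesis gives $M>0$ and $|H_Z|\le49\varepsilon M$.

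We first show that each $g^{XY}$ is nearly constant. If $\alpha_Z=\alpha_{Z'}$, then transpositions between $Z$ and $Z'$ fix $\alpha$. These two blocks are then interchangeable in every index of $g$, $\mu$ and $\lambda$.

If $\alpha_Z>\alpha_{Z'}$, take an edge $(i\to j)$ of type $XY$ and exchange the scores of two other results, one in $Z$ and one in $Z'$. This leaves $\varphi_{ij}$ unchanged, so the gradient inequality for convex functions gives

$$0\ge(\alpha_Z-\alpha_{Z'})(g^{XY}_{Z'}-g^{XY}_Z).$$

By Lemma 5,

$$\sum_{X,Y}P_{XY}\,(g^{XY}_Z-g^{XY}_{Z'})=\frac{H_Z}{|Z|}-\frac{H_{Z'}}{|Z'|}\le\frac{98\varepsilon M}{k}\le\varepsilon M.$$

Every term on the left is nonnegative and $P_{XY}\ge1$. For all blocks, we conclude that

$$|g^{XY}_Z-g^{XY}_{Z'}|\le\varepsilon M.\tag{8}$$

Let $\Phi_{XY}$ be the value of $\varphi_{ij}(\alpha)$ on type $XY$. Fix blocks $X,Y$ with $t=\alpha_X-\alpha_Y>0$, and any block $Z$. For an edge $(i\to j)$ of type $XZ$, exchange the score of $i$ with that of a result $l\in Y\setminus\{j\}$. This adds $t(e_l-e_i)$ to $\alpha$ and changes the loss from $\Phi_{XZ}$ to $\Phi_{YZ}$. The gradient inequality and Eq. (8) give the left inequality below, and the reverse exchange gives the right one:

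$$\mu_{XZ}-\varepsilon M\le\frac{\Phi_{YZ}-\Phi_{XZ}}t\le\mu_{YZ}+\varepsilon M.\tag{9}$$

Exchanging the score of the loser instead gives

$$\lambda_{YZ}-\varepsilon M\le\frac{\Phi_{ZX}-\Phi_{ZY}}t\le\lambda_{XZ}+\varepsilon M.\tag{10}$$

By hypothesis, $\mu_{XZ}-\lambda_{XZ}$ and $\mu_{YZ}-\lambda_{YZ}$ are $O(\varepsilon M)$. The inequalities (9) and (10) thus close into a cycle. All four coefficients and both quotients in them agree up to $O(\varepsilon M)$.

Together with the case of equal scores, this shows that $\mu_{XZ}$ and $\lambda_{XZ}$ equal $\lambda_{ZZ}+O(\varepsilon M)$ for all $X$ and $Z$. The same then holds for both quotients.

Finally, add the two quotients, first with $Z=X$ and then with $Z=Y$. In both cases the sum is $(\Phi_{YX}-\Phi_{XY})/t$. Hence $\lambda_{XX}=\lambda_{YY}+O(\varepsilon M)$, which also holds when $\alpha_X=\alpha_Y$.

Every coefficient is therefore $\lambda_{VV}+O(\varepsilon M)$. For small $\varepsilon$ this implies $M\le2|\lambda_{VV}|$, and the lemma follows. □

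**Proof of Lemma 14** We may assume that $\eta\le1/4$ and $|a|=1$. Use outputs $(u,v,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ with $\sum_iu_i=0$, and the loss

$$\varphi_{ij}(u,v,z)=u_j-u_i+\tfrac12\|u\|^2+[z-v_i+v_j]_+^2+(z-1)^2.$$

The decoder sorts $v$ if $z>1-\eta$ and sorts $u$ otherwise. Let

$$h=\inf_v\sum_{i\ne j}a_{ij}[1-v_i+v_j]_+^2.$$

Minimizing the expectation of the last two terms over $v$ leaves $h[z]_+^2+(z-1)^2$. So along any minimizing sequence, $z\to1/(1+h)$ and $v/z$ approaches the infimum defining $h$. Also $u_i\to\sum_j(a_{ij}-a_{ji})$, which is the minimizer of the linear loss.

If $a$ is noise-free, then $h=0$. Eventually the decoder sorts $v$ and makes no error.

If $a$ is low-noise, then sorting $u$ eventually has zero regret, by the consistency of the linear loss. Suppose the decoder uses $v$ infinitely often. Then $h\le\eta/(1-\eta)$, and sorting $v$ reverses weight at most $h+o(1)$. Write $a=d+s$ with $s$ symmetric. The inequality $[1-t]_+^2+[1+t]_+^2\ge2$ gives $|s|\le h$, so $|d|\ge1-h$. The limiting regret is at most

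$$\frac h{1-h}\le\frac{\eta}{1-2\eta}\le2\eta.\qquad\square$$
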